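# Valid Generalisation from Best Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Anthony, Bartlett, Ishai and Shawe-Taylor proved that a bounded class $\mathcal H$ generalises arbitrary targets from $\eta$-approximate interpolation exactly when its pseudo-dimension is finite. Their sufficient sample length does not involve $\eta$. We show that their theorem nevertheless fails if $\eta$ is fitted to the sample. For one class of finite pseudo-dimension, one target and one distribution, the unique best uniform approximation on the sample exceeds its training error on a set whose probability tends to 1 almost surely.

We then identify the missing condition. Best approximations generalise, uniformly over distributions, targets and finite subclasses of $\mathcal H$, if and only if a new parameter, the *counter dimension*, is finite. This parameter determines the sample length to within logarithmic factors at fixed small confidence parameter. For arbitrary targets, its finiteness lies strictly between finiteness of Vapnik's capacity and finiteness of the pseudo-dimension. It is at most 11 when the pseudo-dimension is 1, and it can be infinite when the pseudo-dimension is 2.

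## 1 Introduction and Definitions

In the model of Anthony, Bartlett, Ishai and Shawe-Taylor [4], a tolerance $\eta$ is announced and a random sample is then drawn. Every hypothesis within $\eta$ of the target on the sample should be within $\eta$ of it on most of the domain. Their Theorem 14 shows that, for a $[0,1]$-valued class of pseudo-dimension $d$, a sample of length $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ gives accuracy $\epsilon$ with confidence $1-\delta$, whatever $\eta$ was announced.

Since a smaller tolerance costs nothing in this bound, it is tempting to use the smallest one that the sample allows. This is what Chebyshev, or minimax, regression does. We determine when it is justified.

### 1.1 The problem

Let $\mathcal H$ and $\mathcal C$ be non-empty sets of real functions on $X$. All functions and all singletons are assumed measurable, and logarithms are to base 2. Given a target $t\in\mathcal C$, write $e_h=|h-t|$.

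The *training error* of $h$ on a sample $\mathbf x=(x_1,\dots,x_m)$ is $\max_i e_h(x_i)$. A *best approximation from* $\mathcal G\subseteq\mathcal H$ is a member of $\mathcal G$ with least training error. The *violation probability* of $h$ under a distribution $\mathcal P$ is

$$\mathcal P\big(\{x: e_h(x)>\max_i e_h(x_i)\}\big).$$

**Definition 1** *The class $\mathcal H$* validly generalises $\mathcal C$ from best approximation *if, for all $\epsilon,\delta\in(0,1)$, there is a positive integer $m_0(\epsilon,\delta)$ with the following property. For every $t\in\mathcal C$, every distribution $\mathcal P$, every finite non-empty $\mathcal G\subseteq\mathcal H$ and every $m\ge m_0$, with $\mathcal P^m$-probability at least $1-\delta$, all best approximations from $\mathcal G$ have violation probability less than $\epsilon$. It does so* weakly *if this holds with "all" replaced by "at least one of the".*

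The quantifier over $\mathcal G$ makes this property pass to subclasses, as the property in [4] does automatically. Section 5 shows that without it the property can be gained by enlarging the class, so that no dimension which increases with the class could characterise it. Our main counterexample does not need this quantifier: it takes the best approximation from the whole class.

### 1.2 Relevance to earlier work

A best approximation, together with its training error, gives the narrowest band of constant width that contains the data. For linearly parametrised classes, the reliability of such bands is well understood through convexity [9, 11].

For general sample-based decisions there are two established kinds of guarantee. One assumes finite VC-dimension of the family of all acceptance sets [1]. Here that family contains bands of every width, and its VC-dimension is Vapnik's capacity [16]. The other uses the number of sample points needed to reproduce the decision [8, 10]. Berger and Jungers [6] showed that neither finite VC-dimension nor bounded compression is necessary for general decision rules. They also introduced a dimension whose finiteness is necessary but not sufficient. We obtain a condition that is both, for minimax rules in the sense of Definition 1.

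The analysis in [4], like the recent work [12], fixes the tolerance beforehand. Anthony and Bartlett [3] allow a fixed positive slack between the training and test tolerances. Neither setting includes the present problem. The distinction between level sets at one level and at all levels is familiar in empirical process theory [5]. Best approximation turns out to need a condition strictly between the two.

## 2 Measures of Dimension and the Main Results

A *test* is a condition on $h$ of the form $h(x)>r$ or $h(x)<r$. The *pseudo-dimension* $\operatorname{Pdim}(\mathcal H)$ is the supremum of the numbers $n$ for which some $n$ tests have all $2^n$ joint outcomes on $\mathcal H$. This agrees with the definition in [4], because such tests must involve distinct points and their thresholds can be moved off the values of finitely many witnesses. Sauer's lemma [15] gives

$$\operatorname{Pdim}(\mathcal H)\le d\ \Longrightarrow\ \text{any $n$ tests have at most $(n+1)^d$ joint outcomes on $\mathcal H$.}\tag{1}$$

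Vapnik's *capacity* $\operatorname{cap}(\mathcal H)$, in the form used in [4], is the VC-dimension of the family of bands $\{(x,y):|h(x)-y|<\gamma\}$, where $h\in\mathcal H$ and $\gamma>0$.

Our dimension combines shattering with an order condition. Binary words are ordered lexicographically.

**Definition 2** *A* counter of depth $k$ *for $\mathcal H$ and $t$ consists of points $z,x_1,\dots,x_k$ and functions $h_b\in\mathcal H$, for $b\in\{0,1\}^k$, whose errors $e_b=|h_b-t|$ and* levels *$\tau_b=e_b(z)$ satisfy:*

* *(C1) if $b<c$, then $\tau_b\le\tau_c$;*
* *(C2) $e_b(x_i)\le\tau_b$ if and only if $b_i=1$;*
* *(C3) if $b<c$ and they first differ in position $i$, then $e_b(x_i)\ge\tau_c$.*

*The* counter dimension *$\operatorname{Cdim}(\mathcal H,\mathcal C)$ is the supremum of the depths of counters with $t\in\mathcal C$. When all targets are allowed we write $\operatorname{Cdim}(\mathcal H)$.*

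By (C2), the $k+1$ points are distinct. As the tolerance rises through the levels, the patterns in (C2) appear in the order of a binary counter.

**Theorem 3** *The following statements are equivalent.*

* *$\mathcal H$ validly generalises $\mathcal C$ from best approximation.*
* *$\mathcal H$ does so weakly.*
* *$k=\operatorname{Cdim}(\mathcal H,\mathcal C)$ is finite.*

*In that case, with $D=(k+1)\log(2(k+1)/\epsilon)$ and an absolute constant $c$, every sample length of at least*

$$\frac c\epsilon\Big(D\log(2D)+\log\frac2\delta\Big)$$

*is sufficient. If $\epsilon\le1/8$ and $\delta<1/4$, even the weak property requires*

$$m_0(\epsilon,\delta)>\frac{\lfloor k/2\rfloor}{32\epsilon}.$$

Thus no rule for breaking ties can rescue a class of infinite counter dimension. The second result locates the new condition among the known ones.

**Theorem 4** *For every class $\mathcal H$,*

$$\operatorname{cap}(\mathcal H)<\infty\ \Longrightarrow\ \operatorname{Cdim}(\mathcal H)<\infty\ \Longrightarrow\ \operatorname{Pdim}(\mathcal H)<\infty.$$

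*Both converses fail for $[0,1]$-valued classes. If $\operatorname{Pdim}(\mathcal H)\le1$, then $\operatorname{Cdim}(\mathcal H)\le11$. There is a $[0,1]$-valued class of pseudo-dimension 2 and infinite counter dimension.*

These theorems are proved in Sections 3 and 4. The example with a single distribution is Theorem 14.

## 3 Characterising with the Counter Dimension

We start with the lower bound, for which we must control ties. Call a counter *flat* if all its levels are equal, and *strict* if all the inequalities in (C1) and (C3) are strict.

**Lemma 5** *A counter of depth $2d$ contains a flat or a strict counter of depth $d$.*

**Proof:** Suppose that, for some prefix $p$ of length $d$, the levels $\tau_{pb}$ are all equal. Then the functions $h_{pb}$ and the points $z,x_{d+1},\dots,x_{2d}$ form a flat counter.

Otherwise $\tau_{p\mathbf 0}<\tau_{p\mathbf 1}$ for every $p$, where $\mathbf 0,\mathbf 1$ are the constant words of length $d$. Use the functions $h_{p\mathbf 0}$ and the points $z,x_1,\dots,x_d$. If $p<q$ first differ in position $i$, then

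$$\tau_{p\mathbf 0}<\tau_{p\mathbf 1}\le\tau_{q\mathbf 0},\qquad e_{p\mathbf 0}(x_i)\ge\tau_{q\mathbf 1}>\tau_{q\mathbf 0}.$$

So this counter is strict. □

**Proposition 6** *Suppose that $\mathcal H$ and $t$ have a counter of depth $2d$, that $\epsilon\le1/8$, and that $1\le m\le d/(32\epsilon)$. There are a distribution and a finite $\mathcal G\subseteq\mathcal H$ such that, with probability at least $1/4$, every best approximation from $\mathcal G$ has violation probability at least $2\epsilon$.*

**Proof:** Take the counter of depth $d$ supplied by Lemma 5. Give mass $1-4\epsilon$ to $z$ and mass $4\epsilon/d$ to each $x_i$.

The expected number of draws other than $z$ is at most $d/8$, so there are more than $d/2$ of them with probability at most $1/4$. The sample omits $z$ with probability at most $1/2$. Hence, with probability at least $1/4$, it contains $z$ and at most $d/2$ of the $x_i$. Fix such a sample, and let the word $b$ indicate which $x_i$ occur in it. The training error of $h_b$ is $\tau_b$.

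If the counter is strict, let $\mathcal G$ contain all its functions. For $c>b$, the error of $h_c$ at $z$ exceeds $\tau_b$. For $c<b$, the first differing position $i$ has $b_i=1$, so $x_i$ is in the sample, and $e_c(x_i)>\tau_b$. Thus $h_b$ is the only best approximation. Its error exceeds $\tau_b$ at every unsampled $x_i$, and these points have mass at least $2\epsilon$.

If the counter is flat, let $\mathcal G$ contain those $h_c$ for which $c$ has at least $d/2$ zeros. Since $h_b\in\mathcal G$, the least training error is the common level. Every member of $\mathcal G$ exceeds that level on a set of mass at least $2\epsilon$. □

The upper bound needs a counting lemma. We cannot count all the sets cut out by bands, because the capacity may be infinite. We count only those produced by best approximations.

Fix $t$, $\mathcal G$ and a finite set $Y\subseteq X$. A *violation set* is a set of the form

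$$\{y\in Y:e_h(y)>\max_S e_h\},$$

where $S\subseteq Y$ is non-empty and $h$ is a best approximation from $\mathcal G$ on $S$.

**Lemma 7** *Suppose that $|Y|=n$ and that no counter for $\mathcal G$ and $t$ has depth greater than $k$. For each $L\ge1$, the number of violation sets of cardinality $L$ is at most*

$$n\,(n+1)^{k(14+4\log L)}.$$

Inequality (2) below adapts Pajor's proof of Sauer's lemma [14]. Applying such an inequality to repeated splits is an idea from [2, 13]. Here the splits must also respect the order of the levels, and we split into many parts at once to obtain $\log L$ rather than $\log n$ in the exponent.

**Proof:** Suppose there are $N>0$ such sets. For each, choose $S$ and $h$ producing it, and a point of $S$ at which $e_h$ is largest. Some point $z$ is chosen $M\ge N/n$ times. List the corresponding violation sets, subsets and error functions as $V_j,S_j,e_j$, for $1\le j\le M$, in non-decreasing order of $\tau_j=e_j(z)$.

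Say that $x$ *separates $i$ from $j$* if

$$i<j,\qquad x\in V_i\setminus V_j,\qquad e_i(x)\ge\tau_j.$$

Every pair $i<j$ is separated by some point. If $\tau_i=\tau_j$, take any point of $V_i\setminus V_j$; there is one because the two sets are distinct and of equal size. If $\tau_i<\tau_j$, then, since $\tau_j$ is the least training error on $S_j$, some $x\in S_j$ has $e_i(x)\ge\tau_j>\tau_i$. This point separates $i$ from $j$.

A non-empty set $I$ of indices *carries* the word $x_1\cdots x_r$ over $Y$ if there are indices $i(b)\in I$, for $b\in\{0,1\}^r$, such that $x_l$ separates $i(b)$ from $i(c)$ whenever $b<c$ first differ in position $l$. Let $w(I)$ be the number of words carried by $I$, including the empty word.

Comparing $b$ with the word obtained by changing its $l$th digit shows that $x_l\in V_{i(b)}$ if and only if $b_l=0$. A carried word therefore gives a counter, with the point $z$. Hence

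$$w(I)\le 1+n+\dots+n^k\le(n+1)^k.$$

Suppose that a single point $x$ separates every member of $I$ from every member of $J$. Then

$$w(I\cup J)\ge w(I)+w(J).\tag{2}$$

Indeed, $x$ belongs to every $V_i$ with $i\in I$ and to no $V_j$ with $j\in J$, so it occurs in no word carried by $I$ or by $J$. The union carries all those words. It also carries $x\sigma$ for each word $\sigma$ carried by both sets, which proves (2).

Put $\alpha=1/(14+4\log L)$. We show by induction on $s=|I|$ that

$$w(I)\ge s^\alpha.\tag{3}$$

Taking $I=\{1,\dots,M\}$ will then prove the lemma. The case $s=1$ is immediate.

For $s\ge2$, let $I^-$ consist of the first $\lceil s/2\rceil$ indices of $I$, and $I^+$ of the rest. Put $q=\lceil|I^+|/L\rceil\ge s/(3L)$. For each $i\in I^-$, one of the $L$ points of $V_i$ separates $i$ from at least $q$ members of $I^+$. Choose such a point and call it the *label* of $i$. Because the levels are ordered, an index $i$ with label $x$ has two properties:

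* (a) $e_i(x)\ge\tau_j$ for every $j\in I^-$;
* (b) $x$ separates $i$ from every member of $J_x$, the set of the first $q$ indices $j\in I^+$ with $x\notin V_j$.

Let $I_x$ be the set of indices with label $x$. For some $g\ge1$, the $g$th largest of these sets has at least $s/(4g^2)$ members. Otherwise their total size would be less than $\sum_g s/(4g^2)<s/2$. Keep the $g$ largest sets.

*Case 1: $g\le64L^2$.* Take one of the retained labels $x$. Both $I_x$ and $J_x$ have at least $s/(2^{14}L^4)$ members. By (b), (2) and induction,

$$w(I)\ge2\Big(\frac{s}{2^{14}L^4}\Big)^\alpha=s^\alpha.$$

*Case 2: $g>64L^2$.* Mark each retained label independently with probability $1/(4L)$. Call $i\in I_x$ *clean* if $V_i$ contains no marked label other than $x$. Given that $x$ is marked, each member of $I_x$ fails to be clean with probability at most $1/4$. By Markov's inequality, at least half of $I_x$ is then clean with probability at least $1/2$.

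It follows that some marking has $r\ge g/(8L)\ge\sqrt g$ marked labels, each with at least $u=s/(8g^2)$ clean indices. From these $r$ disjoint sets of clean indices we extract blocks $B_1,\dots,B_r$, one from each set and each lying wholly before the next.

To do so, put $p=\lceil u/r\rceil$ and scan the indices in increasing order until $p$ members of one set have been seen. Make these a block, discard that set and all indices already scanned, and repeat. A surviving set loses at most $p-1$ members per round. Since $u>r(p-1)$, all $r$ rounds can be completed. Each block has size $p\ge s/(8g^3)\ge s/g^4$.

By (a) and cleanness, the label of each block separates its members from those of all later blocks. Applying (2) from the last block backwards, and then induction, gives

$$w(I)\ge\sum_{v=1}^r w(B_v)\ge\sqrt g\,(s/g^4)^\alpha\ge s^\alpha,$$

because $\alpha\le1/8$. This proves (3). □

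**Proposition 8** *If $k=\operatorname{Cdim}(\mathcal H,\mathcal C)$ is finite, the sample length stated in Theorem 3 is sufficient.*

**Proof:** We use the double-sample argument of [7]. Fix $t,\mathcal P,\mathcal G$, and let $\beta$ be the probability that some best approximation has violation probability at least $\epsilon$.

Suppose $\epsilon m\ge8$. By Chebyshev's inequality, such a function exceeds its training error on at least $\epsilon m/2$ entries of a second sample of length $m$, with probability at least $1/2$.

Condition on the two samples and regard their $2m$ entries as the distinct points of a set $Y$. Duplicating points does not create deeper counters. Exchange the $i$th entries of the two samples independently with probability $1/2$. This preserves the joint distribution and does not change the family of violation sets in $Y$. A given set of size $L$ lands wholly in the second sample with probability at most $2^{-L}$. With $a=(k+1)\log(2m+1)$, Lemma 7 gives

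$$\beta\le2\sum_{L\ge\epsilon m/2}2^{\,a(14+4\log L)-L}.$$

There is an absolute constant $c'$ such that, if $\epsilon m\ge c'a\log(2a)$, every exponent in this sum is at most $-L/2$. Then $\beta\le7\cdot2^{-\epsilon m/4}$.

Finally, write $m=\lambda D\log(2D)/\epsilon$, where $\lambda\ge c$. The definition of $D$ gives $a\le D(6+\log(3\lambda))$, and hence

$$a\log(2a)\le D\log(2D)\,(6+\log(3\lambda))^2.$$

If $c$ is large enough, both conditions on $\epsilon m$ hold and $7\cdot2^{-\epsilon m/4}\le\delta$. □

Propositions 6 and 8 prove Theorem 3. Their proofs use only that the $e_h$ are real functions, so they apply equally to minimising the largest sampled value of any real loss.

## 4 Relationships Between Dimensions

We first prove the two implications in Theorem 4.

**Proposition 9** *We have $\operatorname{Cdim}(\mathcal H)\le\operatorname{cap}(\mathcal H)$. If $\operatorname{Cdim}(\mathcal H)$ is finite, so is $\operatorname{Pdim}(\mathcal H)$.*

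**Proof:** Given a counter, take around each $h_b$ a band of half-width slightly greater than $\tau_b$. By (C2), these bands shatter the points $(x_i,t(x_i))$.

Now suppose that the pseudo-dimension is infinite, and let $m$ be arbitrary. Choose $2m$ points $x_i$, thresholds $r_i$, and witnesses lying strictly above or below the thresholds in every pattern. Let $\mathcal G$ consist of the witnesses that lie above exactly $m$ thresholds. Set $t(x_i)=r_i-K$, with $K$ so large that all witnesses exceed $t$ at these points.

Under the uniform distribution on the $x_i$, every sample of length $m$ is fitted by some member of $\mathcal G$ with training error less than $K$. But every member has error greater than $K$ at half the points. So all best approximations have violation probability at least $1/2$, and Theorem 3 shows that the counter dimension is infinite. □

The pseudo-dimension controls a counter one level at a time.

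**Lemma 10** *If $\operatorname{Pdim}(\mathcal H)\le d$, then at most $(2k+1)^d$ functions of a counter of depth $k$ have any given level $\tau$.*

**Proof:** By (C2), these functions give distinct joint outcomes of the $2k$ tests $h(x_i)>t(x_i)+\tau$ and $h(x_i)<t(x_i)-\tau$. Apply (1). □

In pseudo-dimension 1, the interaction between different levels is also restricted.

**Proposition 11** *If $\operatorname{Pdim}(\mathcal H)\le1$, then $\operatorname{Cdim}(\mathcal H)\le11$.*

**Proof:** Otherwise Lemma 5 gives a flat or strict counter of depth 6. Lemma 10 excludes a flat one, since $64>13$. So suppose it is strict.

Call a set of binary words *thin* if there is no prefix $p$ such that three of the words begin with $p0$ and one begins with $p1$. A thin set of words of length $r$ has at most $2r+1$ members. This follows by induction, since either no word begins with 1 or at most two begin with 0.

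The 32 words beginning with 1 have positive levels. For at least 16 of them, $h_b(z)-t(z)$ has the same sign $\sigma$. With their first digit removed, these words do not form a thin set. So four of them agree before some position $i\ge2$, where three have digit 0 and the fourth, $c$, has digit 1. Two of the three, say $a<a'$, give the same sign $\sigma'$ to $h_b(x_i)-t(x_i)$.

Let $o=011111$. Then $\tau_o<\tau_a<\tau_{a'}<\tau_c$. The test

$$\sigma\,(h(z)-t(z))>\tau_a$$

holds for $a',c$ and fails for $o,a$. By (C2) and the strict form of (C3), the test

$$\sigma'\,(h(x_i)-t(x_i))>\tau_c$$

holds for $a,a'$ and fails for $o,c$. Two tests thus have four joint outcomes, a contradiction. □

A familiar type of example now separates the counter dimension from the capacity. For $j,n\in\mathbb N$, let $h_j(n)=4^{-j}(1+j_n)$, where $j_n$ is the $n$th least significant binary digit of $j$. These functions decrease pointwise with $j$, so their pseudo-dimension is 1. The band of half-width $\frac32 4^{-j}$ around $h_j$ contains $(n,0)$ exactly when $j_n=0$, so their capacity is infinite.

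The other separation comes from rounding a number in the wrong direction. For $\theta\in[0,1)$ and $n\ge1$, let $I_n(\theta)$ be the dyadic interval of length $2^{1-n}$ containing $\theta$, closed on the left and open on the right. Use binary expansions that do not end in a string of ones. Define $\rho_\theta:\mathbb N\cup\{\infty\}\to[0,1]$ by $\rho_\theta(\infty)=\theta$ and

$$\rho_\theta(n)=\begin{cases}\text{the right endpoint of }I_n(\theta)&\text{if the $n$th digit of $\theta$ is }0,\\ \text{the left endpoint of }I_n(\theta)&\text{if the $n$th digit of $\theta$ is }1.\end{cases}$$

Let $\mathcal R$ be the class of these functions.

**Proposition 12** *The class $\mathcal R$ has pseudo-dimension 2 and infinite counter dimension. On every finite set containing $\infty$, the target $0$ has a unique best approximation from $\mathcal R$, and this function exceeds its training error at every point outside the set.*

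**Proof:** Let the set be $B\cup\{\infty\}$, with $B\subseteq\mathbb N$, and put $\theta_B=\sum_{n\in B}2^{-n}$. Then $\rho_{\theta_B}(n)\le\theta_B$ exactly when $n\in B$. So $\rho_{\theta_B}$ has training error $\theta_B$ and exceeds it everywhere else.

If $\theta>\theta_B$, then $\rho_\theta(\infty)>\theta_B$. If $\theta<\theta_B$, let $n$ be the first digit at which they differ. Then $n\in B$, and $\rho_\theta(n)$ is the right endpoint of $I_n(\theta_B)$, which exceeds $\theta_B$. This proves uniqueness. The same inequalities show that the functions $\rho_{\theta_B}$ with $B\subseteq\{1,\dots,k\}$ form a counter of depth $k$, with $z=\infty$ and $x_i=i$.

By Proposition 11, the pseudo-dimension is at least 2. Suppose that $n_1<n_2<n_3\le\infty$ were shattered, with thresholds $r_1,r_2,r_3$ and strict inequalities. One of the four patterns on $n_2,n_3$ forces $r_2$ to lie strictly between $\rho_\theta(n_2)$ and $\rho_\theta(n_3)$: take "below, above" if $r_2\le r_3$, and "above, below" otherwise.

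Both values lie in the closure of $I_{n_2}(\theta)$, so this pattern forces $r_2\in I_{n_2}(\theta)$. It therefore fixes the first $n_2-1$ digits of $\theta$, and with them $\rho_\theta(n_1)$. The pattern cannot be extended in both ways at $n_1$, a contradiction. □

This completes the proof of Theorem 4. Deep counters can also occur in a single sigmoidal unit with two weights.

**Proposition 13** *There is a strictly increasing $C^\infty$ function $\phi:\mathbb R\to(0,1)$ for which the class $\{x\mapsto\phi(w\cdot x):w\in\mathbb R^2\}$ on $\mathbb R^2$ has pseudo-dimension 2 and infinite counter dimension.*

**Proof:** For any such $\phi$, the pseudo-dimension equals that of the linear functions on $\mathbb R^2$, namely 2.

Fix $k$ and put $\lambda=1/10$. For $b\in\{0,1\}^k$ and $1\le i\le k$, let

$$w_b=\Big(1+\sum_j b_j\lambda^{2j},\ \sum_j b_j\lambda^j\Big),\qquad a_0=(1,0),\qquad a_i=(1,-2\lambda^i).$$

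Write $w_b\cdot a_i=1+u_i(b)$. Then $|u_i|<1/2$, and $u_0$ increases strictly with $b$. For $i\ge1$,

$$u_i(b)=\sum_j b_j\lambda^j(\lambda^j-2\lambda^i).$$

The coefficient of $b_j$ is at least $\frac45\lambda^{2j}$ when $j<i$, and equals $-\lambda^{2j}$ when $j=i$. In either case the absolute values of the later coefficients sum to at most $\frac29\lambda^{2j}$. So $u_i$ orders words by their first $i-1$ digits and, when these agree, puts digit 1 in position $i$ before digit 0.

Identify each word with the integer it represents. Let $[l,r]$ be the range of integers sharing their first $i-1$ digits with $b$. Define $E_0(b)=1+b$ and

$$E_i(b)=1+u_i(b)+\begin{cases}l&\text{if }b_i=1,\\ r+\frac12&\text{if }b_i=0.\end{cases}$$

Each $E_i$ is a strictly increasing function of $u_i$, with values in $(0,2^k+1)$. These numbers satisfy (C1)–(C3), with $E_0(b)$ as the level and $E_i(b)$ as the error at $x_i$.

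Now assign a different positive integer $p$ to every pair $(k,i)$ with $0\le i\le k$. Put $x_{k,i}=4^pa_i$ and $t(x_{k,i})=1-2^{-p}$, with $t=0$ elsewhere. Prescribe

$$\phi(w_b\cdot x_{k,i})=1-2^{-p}+\kappa_kE_i(b),$$

where $\kappa_k>0$ satisfies $\kappa_k(2^k+1)\le2^{-p-1}$ for all $k+1$ integers $p$ assigned to $k$.

For each $p$, the finitely many arguments lie in $(4^p/2,\,2\cdot4^p)$ and the values lie in $(1-2^{-p},\,1-2^{-p-1})$. The prescription is therefore strictly increasing on a set of positive numbers without finite accumulation points, and it extends to a function $\phi$ of the required kind. The errors $\kappa_kE_i(b)$ give a counter of every depth. □

In this last example, the failure concerns best approximation from suitable finite sets of weight vectors. We make no such claim about optimisation over all of $\mathbb R^2$.

## 5 The Whole-Class Problem: $\mathcal G=\mathcal H$

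The class $\mathcal R$ has a countable domain, so a long enough sample covers most of any fixed distribution. Stacking copies of $\mathcal R$ gives a failure that persists for a single distribution as the sample grows.

**Theorem 14** *There is a class $\mathcal H$ of functions from $(0,1)$ to $[0,1]$, of finite pseudo-dimension, with the following properties. On every sample, the target $0$ has a unique best approximation from $\mathcal H$. If $x_1,x_2,\dots$ are independent and uniform on $(0,1)$, the violation probability of the best approximation on $(x_1,\dots,x_m)$ tends to 1 almost surely.*

**Proof:** For $j\ge1$, let $n_j(x)=\infty$ if $x<2^{1-j}$, and $n_j(x)=\lceil8^jx\rceil$ otherwise. Put

$$g_{j,\theta}(x)=1-2^{-j}+2^{-j-2}\rho_\theta(n_j(x)),\qquad h_{j,\theta}(x)=\begin{cases}1&\text{if }x<2^{-j},\\ g_{j,\theta}(x)&\text{otherwise.}\end{cases}$$

Let $\mathcal H$ consist of all the $h_{j,\theta}$. The values of $g_{j,\theta}$ lie in $R_j=[1-2^{-j},\,1-3\cdot2^{-j-2}]$. These intervals are disjoint and increase with $j$.

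Suppose that the functions $g_{j,\theta}$ shattered four points. A function lying below the least threshold and above the greatest shows that all four thresholds are in a single $R_j$. Functions with other values of $j$ give only the two constant patterns. Every pattern on the first three points extends to a non-constant one, so the functions with this $j$ shatter three points. This contradicts Proposition 12.

By (1), the $g_{j,\theta}$ therefore give at most $(d+1)^3$ outcomes of any $d$ tests. There are at most $d+1$ possibilities for the set of tested points below $2^{-j}$. So $\mathcal H$ gives at most $(d+1)^4$ outcomes, and its pseudo-dimension is finite.

Given a sample with least element $u$, choose $j$ with $2^{-j}\le u<2^{1-j}$. A function with smaller first index takes the value 1 at $u$. A function with larger first index has all its values above $R_j$. The best approximations therefore have first index $j$.

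Since $n_j(u)=\infty$, Proposition 12 shows that the best approximation is unique. It also shows that the function stays within its training error only on $[2^{-j},2^{1-j})$ and on at most $m$ intervals of length $8^{-j}$. Its violation probability is thus at least

$$1-2^{-j}-m8^{-j}\ge1-u-mu^3.$$

The probability that $u>m^{-1/2}$ is at most $e^{-\sqrt m}$. By the Borel–Cantelli lemma, the violation probability is almost surely at least $1-2m^{-1/2}$ for all large $m$. □

We can also justify the remark after Definition 1. Take $t=0$. Best approximation from the whole of $\mathcal R$ has no distribution-free guarantee: put half the mass on $\infty$ and spread the rest over many more than $m$ points.

Now add the zero function to $\mathcal R$. Each $\rho_\theta$ vanishes at no more than one point, so zero is the unique best approximation on every sample containing two distinct points. A sample consisting of copies of one point $x$ gives violation probability at most $1-\mathcal P(\{x\})$. The probability of failure at accuracy $\epsilon$ is therefore at most $(1-\epsilon)^{m-1}$. Enlarging the class has restored generalisation.

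## 6 The Finite-Valued Case

If hypotheses take only finitely many values, a counter has only finitely many levels available. This limits the separation between the two dimensions, and we can determine the limit to first order.

**Proposition 15** *Fix $d\ge2$. Among classes of pseudo-dimension at most $d$ whose values lie in a set of $Q$ real numbers, the largest counter dimension is $(1+o(1))\log Q$ as $Q\to\infty$.*

**Proof:** A counter of depth $k$ has at most $Q$ levels. Lemma 10 gives $2^k\le Q(2k+1)^d$, which proves the upper bound.

For the lower bound, let $k=\lfloor\log(Q-1)\rfloor$. Restrict $\mathcal R$ to the domain $\{1,\dots,k,\infty\}$ and to those $\theta$ that are multiples of $2^{-k}$. This class takes at most $2^k+1$ values, has pseudo-dimension at most 2, and contains a counter of depth $k$. □

For these classes, a tolerance announced in advance needs a sample length independent of $Q$, by [4]. By Theorem 3, fitting the tolerance needs $\Omega((\log Q)/\epsilon)$ examples when $\epsilon\le1/8$ and $\delta<1/4$.

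## 7 Conclusions

The sufficient sample length in [4] is independent of the tolerance, but the guarantee does not extend to the least tolerance that the sample allows. Such an extension holds, with the sample length of Theorem 3, for every class of pseudo-dimension 1. It can fail from pseudo-dimension 2 onwards. When the guarantee is required for all finite subclasses, deep counters are the only obstruction.

Logarithmic factors remain between the two bounds of Theorem 3. For fixed counter dimension and confidence, our upper bound is of order $\epsilon^{-1}\log(1/\epsilon)\log\log(1/\epsilon)$, while the bound of [4] for a prescribed tolerance is of order $\epsilon^{-1}\log(1/\epsilon)$. We do not know whether the extra factor is necessary.
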